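# A continuum of minimal widths for complex-valued deep narrow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geuchen, Jahn, and Matt proved that deep complex-valued networks $\mathbb C^n\to\mathbb C^m$ of width $2n+2m+5$ approximate all continuous functions uniformly on compact sets whenever the activation function is admissible in their sense. For a subclass, width $n+m+3$ is enough. We show that there is a continuum between these two regimes. For every $\theta\in[1,2]$, we construct a smooth admissible activation function whose minimal width is $\theta m+O(\sqrt m)$ for each fixed $n$. No other slope in $m$ occurs among admissible functions. The input dimension behaves differently: for a locally Lipschitz admissible function, the minimal width is either always at most $n+m+9$ or always at least $(3n-1)/2$. We also exhibit a continuous activation function with eight linear pieces whose minimal width lies between $\max\{2n,2m\}$ and $\max\{2n,2m\}+8$ for all $n$ and $m$.

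## 1 Introduction

This paper is about how the width needed for universal approximation with deep complex-valued neural networks (CVNNs) depends on the activation function. We prove the following.

**Theorem 1.1.** *For every $\theta\in[1,2]$ there is a locally Lipschitz admissible function $\varrho:\mathbb C\to\mathbb C$ such that, for all $n,m\in\mathbb N$,*
$$\max\{2n,\theta m\}\le w_\varrho(n,m)\le\min\big\{\theta m+18\sqrt{nm}+76n,\ \max\{2n,2m\}+8\big\}.$$
*There is also an admissible $\varrho\in C^\infty(\mathbb C;\mathbb C)$ that satisfies the same upper bound and the lower bound $\theta m$.*

Here $w_\varrho(n,m)$ is the least $W$ for which the networks
$$V_L\circ\varrho^{\times W}\circ\dots\circ\varrho^{\times W}\circ V_0:\ \mathbb C^n\to\mathbb C^m, \tag{1.1}$$
with $\mathbb C$-affine maps $V_j$ and arbitrary depth $L\ge1$, are *universal*, that is, approximate every continuous map uniformly on compact sets. We call $\varrho$ *admissible* if it is continuous, has a non-zero real derivative at some point, and is not holomorphic, antiholomorphic, or $\mathbb R$-affine. For these functions, Geuchen, Jahn, and Matt [6] proved $w_\varrho(n,m)\le 2n+2m+5$.

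### 1.1 Activation functions with values in a tree

The range of a continuous real activation function is an interval. The range of a complex one can be one-dimensional and still branch. All our examples take values in a *comb*
$$\Gamma_C:=\mathbb R\cup(C+\mathrm i\mathbb R),\qquad \varnothing\ne C\subseteq\mathbb R,$$
whose vertical lines we call *teeth*. The slope $\theta$ is determined by the positions of the teeth. The second upper bound in Theorem 1.1 needs only one tooth, which gives a simple example. We write $t_+:=\max\{t,0\}$.

**Theorem 1.2.** *Let*
$$\chi(x+\mathrm iy):=\operatorname{sgn}(x)\,(|x|-|y|)_++\mathrm i\operatorname{sgn}(y)\,(|y|-|x|)_+ .$$
*Then $\max\{2n,2m\}\le w_\chi(n,m)\le\max\{2n,2m\}+8$ for all $n,m\in\mathbb N$.*

### 1.2 Related work

For real networks $\mathbb R^N\to\mathbb R^M$, the minimal width is at least $\max\{N,M\}$ by Cai [3]. It is at most $N+M+2$ under the mild hypotheses of Kidger and Lyons [10]. Under these hypotheses, its slope in either dimension is therefore always $1$.

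When $N$ and $M$ grow together, these bounds are far apart. Hanin and Sellke [8] obtained the upper bound $N+M$ for the ReLU, and Rochau, Chan, and Gottschalk [16] obtained the lower bound $N+1$ for monotone Lipschitz activation functions and $M\le N$. Hwang [9] related the problem to approximation by embeddings and proved the upper bound $\max\{2N+1,M\}+2$. Chu and Weinkove [4] showed that continuous monotone activation functions need width $N+\min\{N,M\}$ for $N\in\{2,3,4,7,8\}$. Bounds of the form $\max\{N,M\}+O(1)$ in all dimensions are known for $L^p$ approximation and for discontinuous activation functions [3, 14]. We know of no earlier continuous activation function, real or complex, whose minimal width in the uniform norm has been determined up to an additive constant in all dimensions.

In the complex setting, Voigtlaender [17] characterized universality at fixed depth. The work closest to ours is [6]. Its general bound improves to $n+m+3$ if exactly one Wirtinger derivative vanishes at some point of real differentiability. It also shows that width $2n$ is necessary for functions of $\operatorname{Re}z$, and width $2m$ for real-valued functions. The function $\chi$ belongs to neither class, and the upper bound that [6] gives for it is $2n+2m+1$.

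### 1.3 Contribution

The upper bounds in [6] have slope $1$ or $2$, and a local property of $\varrho$ decides which one applies. Theorem 1.1 shows that no refinement of this case distinction by local properties can be sharp. Indeed, our Lipschitz examples for different $\theta$ have exactly the same germs, up to translations of domain and range.

Our last theorem shows that Theorem 1.1 exhausts the slopes in $m$, and that the slopes in $n$ have a gap in the locally Lipschitz class.

**Theorem 1.3.** *Let $\varrho$ be admissible.*

1. *For every $n$, the limit $\lim_{m\to\infty}w_\varrho(n,m)/m$ exists and lies in $[1,2]$.*
2. *If $\varrho$ has an invertible real derivative at some point, then $w_\varrho(n,m)\le n+m+9$ for all $n,m$.*
3. *If there is no such point and $\varrho$ is locally Lipschitz, then $w_\varrho(n,m)\ge(3n-1)/2$ for all $n,m$.*

The register model of [10, 6] stores inputs and outputs side by side. To obtain a maximum instead of a sum, we overwrite the inputs, as in computation without memory over finite alphabets [2]. The reason to use tree-valued registers is the Nagata–Bowers theorem, by which an $N$-dimensional compactum embeds in a product of $N+1$ dendrites; see [1, 12]. Our task is to build and dismantle an approximate embedding of this kind one register at a time. We use covers in the style of Kolmogorov and Ostrand [13]. The reduction to one tooth combines an embedding in the spirit of [7, 11] with the classical simulation of a tape by two stacks.

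For the slopes $\theta<2$, a neuron carries a position along a tooth and also the choice of that tooth. We arrange the teeth so that this choice is worth $2/\theta-1$ real dimensions to the last affine map. Polynomial interpolation, used as in Reed–Solomon codes [15], lets a neuron change teeth without disturbing the output.

### 1.4 Organization of the paper

Section 2 collects the tools we need. Section 3 defines the activation functions and a register model for them. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 contains the proof of Theorem 1.3. The teeth are constructed in the appendix.

## 2 Preliminaries

We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and denote the Euclidean norm by $|\cdot|$. Throughout, $N:=2n$ and $Q:=[0,1]^N$.

### 2.1 Porous sets

A set $S\subseteq\mathbb R^d$ is *$\gamma$-porous* if every open ball, of any radius $r>0$, contains an open ball of radius $\gamma r$ that misses $S$. It is *porous* if this holds for some $\gamma>0$. Proper affine subspaces are $\frac12$-porous. A *shell* is a set $\{x\in\mathbb R:R\le|x|\le2R\}$ with $R>0$.

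**Lemma 2.1.**

1. *A union of $k$ sets that are $\gamma$-porous is $\gamma^k$-porous.*
2. *The preimage of a $\gamma$-porous set under a similarity, or under an orthogonal projection onto a subspace, is $\gamma$-porous. Hence the same holds for non-constant $\mathbb R$-affine maps $\mathbb R^d\to\mathbb R$ and non-constant $\mathbb C$-affine maps $\mathbb C^d\to\mathbb C$.*
3. *If $S\subseteq\mathbb R$ meets every shell in a $\gamma$-porous set, then $S$ is $\gamma/4$-porous.*

*Proof.* For (1), choose nested balls. Part (2) is immediate. For (3), an interval of length $\ell$ has an endpoint of modulus $2R\ge\ell/2$. If we take the endpoint of larger modulus, the quarter of the interval next to it lies in a shell. ∎

### 2.2 Neural networks

We rely on two known results. A smooth function is *polyharmonic* if some power of the Laplacian annihilates it. Such functions are real analytic.

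**Theorem 2.2** ([17, Theorem 1.3]). *If $\varrho$ is continuous and not polyharmonic, then the networks of depth one and arbitrary width are universal.*

**Theorem 2.3** ([6, Theorems 4.2 and 4.9, Proposition 3.1]). *Let $\varrho$ be admissible, with non-zero real derivative $z\mapsto az+b\bar z$ at some point. Then $w_\varrho(n,m)\le2n+2m+5$. If $ab=0$, then $w_\varrho(n,m)\le n+m+3$. If $ab\ne0$, then $\mathrm{id}_{\mathbb C}$ is a locally uniform limit of networks of depth one and width two.*

A map $F$ on a compact set $Z\subseteq\mathbb C^d$ is *$W$-realizable* if it is a uniform limit on $Z$ of networks with $W$ neurons per hidden layer. This property is preserved by composition with $\mathbb C$-affine maps and by increasing $W$.

If $F$ is $W$-realizable on $Z$ and $G$ is $W$-realizable on $F(Z)$, then $G\circ F$ is $W$-realizable. To see this, first choose a network $G'$ close to $G$ on $F(Z)$. Then choose a network $F'$ so close to $F$ that $G'\circ F'$ is close to $G'\circ F$. The depths of $F'$ and $G'$ add.

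## 3 Building blocks and register model

### 3.1 Building blocks

Call a non-empty set $C\subseteq\mathbb R$ *separated* if distinct points of $C$ have distance at least $3$. The following sets are constructed in Appendix A.

**Proposition 3.1.** *For every $\eta\in[0,1]$ there is a porous separated set $C_\eta\subseteq\mathbb R$ with the following properties for each $q\in\mathbb N$.*

*(a) There is a subspace $U\subseteq\mathbb R^q$ with $\dim U\le\eta q+3$ such that the closure of $C_\eta^q+U$ contains a ball.*

*(b) There is $\gamma>0$ such that $A(C_\eta^q)$ is $\gamma$-porous for every integer $p>(1-\eta)q$ and every linear map $A:\mathbb R^q\to\mathbb R^p$.*

The function $\chi$ is a Lipschitz retraction of $\mathbb C$ onto $\Gamma_{\{0\}}$. For any separated set $C$, we now define two functions with values in $\Gamma_C$. Fix $\zeta\in C^\infty(\mathbb R;[0,1])$ with compact support in $(-1,1)$ and $\zeta=1$ on $[-\frac12,\frac12]$. Fix $\nu\in C^\infty(\mathbb R;\mathbb R)$ with $\nu(4^k+t)=t$ for $k\in\mathbb N$ and $|t|\le k$. If $|x-c|\le1$ for some $c\in C$, put
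$$\begin{aligned}
\varrho_C(x+\mathrm iy)&:=c+\chi\big(x-c+\mathrm i\operatorname{sgn}(y)\min\{|y|,\ |x-c|^{-1}-1\}\big),\\
\tilde\varrho_C(x+\mathrm iy)&:=x-(x-c)\zeta(s)+\mathrm i\,\nu(y)\zeta(2s),\qquad s:=(x-c)(1+y^2),
\end{aligned}$$
with $0^{-1}=\infty$. Elsewhere, let both functions equal $x$.

Then $\varrho_C$ is a locally Lipschitz retraction onto $\Gamma_C$. Near each point it agrees with a translate of $\varrho_{\{0\}}$, as claimed in Section 1.3. The function $\tilde\varrho_C$ is smooth. It takes values in $\Gamma_C$ because $\zeta(2s)\ne0$ implies $\zeta(s)=1$.

**Definition 3.2.** A continuous non-polyharmonic function $\varrho$ *stores* $\Gamma_C$ if both $\operatorname{Re}:\mathbb C\to\mathbb R$ and the identity of $\Gamma_C$ are, on compact subsets of their domains, uniform limits of networks with a single hidden neuron.

**Lemma 3.3.** *The functions $\chi$, $\varrho_C$, $\tilde\varrho_C$ are admissible. The first stores $\Gamma_{\{0\}}$, and the other two store $\Gamma_C$.*

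*Proof.* Each of them has the form $\operatorname{Re}(az)$, $a\ne0$, on some disc, and none is real-valued. So none is real analytic, and all are admissible and non-polyharmonic. Rescaling that disc represents $\operatorname{Re}$ exactly on any compact set. The first two functions are the identity on their combs, and $\tilde\varrho_C(z+4^k\mathrm i)\to z$ uniformly on compact subsets of $\Gamma_C$ as $k\to\infty$. ∎

### 3.2 Register model

Until the end of Section 4, we assume that $\varrho$ stores a comb $\Gamma_C$. The map $z\mapsto(\operatorname{Re}z,\operatorname{Im}z)$ is $N$-realizable on compact subsets of $\mathbb C^n$. After rescaling, to prove $w_\varrho(n,m)\le W$ for some $W\ge N$, it thus suffices to show that every continuous $f:Q\to\mathbb C^m$ is $W$-realizable. Here we regard $Q$ as a subset of $\mathbb C^N$.

**Lemma 3.4.** *Let $Z\subseteq\Gamma_C^d$ be compact and $\phi:Z\to\mathbb R^k$ continuous. Then $z\mapsto(z,\phi(z))$ is $(d+k+1)$-realizable.*

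*Proof.* By Tietze's theorem and Theorem 2.2, we may assume that $\phi(z)=\operatorname{Re}\big(v_0+\sum_lv_l\,\varrho(a_l^\top z+b_l)\big)$ is a finite sum with $v_l\in\mathbb C^k$. Start from $(z,\operatorname{Re}v_0)$ and apply, for each $l$, the two maps
$$(z,u)\mapsto\big(z,u,\varrho(a_l^\top z+b_l)\big),\qquad (z,u,t)\mapsto\big(z,\operatorname{Re}(u+tv_l)\big).$$
The entries of $z$ and $u$ stay in $\Gamma_C$. So each map is approximated by one hidden layer with at most $d+k+1$ neurons. ∎

It will be convenient to compute with the comb $\Gamma_{\mathbb Z}$, even when $\Gamma_C$ has only one tooth.

**Definition 3.5.** Let $R\ge N$. A *configuration* is a continuous map $g:Q\to\Gamma_{\mathbb Z}^R$. A *move* replaces one component of $g$ by a continuous function $Q\to\Gamma_{\mathbb Z}$ that is constant on the fibers of $g$. A configuration is *reachable* if it arises from $x\mapsto(x,0,\dots,0)$ by finitely many moves.

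**Proposition 3.6.** *Every reachable configuration with values in $\mathbb R^R$ is $(R+6)$-realizable.*

*Proof.* Fix $c\in C$ and a homeomorphism $\kappa:\mathbb R\to(0,1)$. Define $\iota:\Gamma_{\mathbb Z}\times[0,1]\to\Gamma_C\times[0,1]$ by
$$\iota(x+\mathrm iy,s):=\big(c+\mathrm e^{x+s}\sin\pi x+\mathrm iy,\ \kappa(\mathrm e^{x+s}\cos\pi x)\big).$$
The first entry lies in $\Gamma_C$ because $y\ne0$ forces $x\in\mathbb Z$. The value of $\iota$ determines $y$, $x+s$, and $x$ modulo $2$, so $\iota$ is injective.

For $z\in\Gamma_{\mathbb Z}^R$ and $0\le j\le R$, set $a_0=b_{R+1}=0$ and
$$(t_k,a_k):=\iota(z_k,a_{k-1})\ \ (k=1,\dots,j),\qquad (t_k,b_k):=\iota(z_k,b_{k+1})\ \ (k=R,\dots,j+1).$$
Let $E_j(z):=(t_1,\dots,t_R,a_j,b_{j+1})$. For real $z$, also let $E_j'(z):=(t_1,\dots,t_j,z_{j+1},\dots,z_R,a_j,0)$. These are continuous maps into $\Gamma_C^{R+2}$. They are injective, as one sees by inverting $\iota$ repeatedly. For real $z$, we have $E_0'(z)=(z,0,0)$ and $E_R'(z)=E_R(z)$.

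Suppose that $H,H':Q\to\Gamma_C^{R+2}$ are continuous, that $H'$ is constant on the fibers of $H$, and that they differ in at most three real coordinate functions. By compactness, the three differences are continuous functions of $H$. Lemma 3.4 with $d=R+2$ and $k=3$ then shows that $H'$ is $(R+6)$-realizable whenever $H$ is. This observation permits the following steps:

- between $E_{j-1}'\circ g$ and $E_j'\circ g$, in either direction, if $g$ is real-valued;
- between $E_{j-1}\circ g$ and $E_j\circ g$, in either direction, since only $\operatorname{Re}t_j$ and the last two entries change;
- from $E_j\circ g$ to $E_j\circ g'$, if $g'$ arises from $g$ by a move in component $j$, since only $t_j$ and $a_j$ change.

Steps of the first kind encode the initial configuration and decode the final one. The other two kinds carry out the moves. ∎

## 4 Proof of the upper bounds

### 4.1 The case of an arbitrary comb

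Given a configuration $g$, call a function on $Q$ *readable* if it is constant on the fibers of $g$, and a subset of $Q$ *readable* if it is a union of fibers. Since $g:Q\to g(Q)$ is a quotient map, readable open sets, closed sets, and continuous functions correspond to those of the compact metric space $g(Q)$. In particular, readable Urysohn functions and partitions of unity are available.

The *cells* of a continuous function $h:Q\to\Gamma_{\mathbb Z}$ are the non-empty sets $h^{-1}(l+\mathrm i(0,\infty))$, $l\in\mathbb Z$. They form a finite family of disjoint open sets. The next lemma describes the moves we use.

**Lemma 4.1.** *Let $O_1,\dots,O_p$ be disjoint readable open sets, and let $A\subseteq\bigcup_lO_l$ be readable and closed. Let $\Phi:Q\to\mathbb R$ be readable and continuous, and let $a_1,\dots,a_p\in\mathbb R$ be distinct. Then there are a readable continuous $h:Q\to\Gamma_{\mathbb Z}$ and a homeomorphism $\lambda$ of $\mathbb R$ such that:*

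1. *the cells of $h$ cover $A$, and each of them lies in some $O_l$;*
2. *$\lambda^{-1}(\operatorname{Re}h)$ lies between $\Phi$ and $a_l$ on $O_l$, and equals $\Phi$ outside $\bigcup_lO_l$.*

*Proof.* The sets $A\cap O_l$ are closed. Choose readable continuous $\psi_l:Q\to[0,2]$ equal to $2$ on $A\cap O_l$ and to $0$ outside $O_l$. Choose $\lambda$ with $\lambda(a_l)\in\mathbb Z$ for all $l$, and put
$$h:=\lambda\Big(\Phi+\sum_l\min\{\psi_l,1\}(a_l-\Phi)\Big)+\mathrm i\sum_l(\psi_l-1)_+ .$$
Where $\psi_l>1$, we have $\operatorname{Re}h=\lambda(a_l)$. So $h$ maps into $\Gamma_{\mathbb Z}$, and its cells are the non-empty sets $\{\psi_l>1\}$. Both claims follow. ∎

**Proposition 4.2.** *If $R\ge N+2$, then every continuous $f:Q\to\mathbb R^R$ is a uniform limit of reachable real-valued configurations.*

*Proof.* Let $\varepsilon>0$. Choose $\delta>0$ such that each component $f_\mu$ oscillates by at most $\varepsilon/2$ on sets of $\ell^\infty$-diameter at most $\delta$.

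*Step 1: Replacing coordinates by cells.* For $k=0,\dots,N$, we reach a configuration with the following property.

> $(*_k)$ Among the components are $x_{k+1},\dots,x_N$ and $k+1$ further functions $h_0,\dots,h_k$. The cells of $h_0,\dots,h_k$ together cover $Q$, and each of $x_1,\dots,x_k$ oscillates by at most $\delta$ on each of these cells.

For $(*_0)$, write the constant $\mathrm i$ into a free component. Now assume $(*_k)$ with $k<N$. It involves only $N+1$ components, so one component is free.

Let $A$ be the set of points at which exactly one of $h_0,\dots,h_k$ has positive imaginary part. This set is readable, and it is closed because the cells cover $Q$. As $O$ runs through the cells of $h_0,\dots,h_k$, the sets $A\cap O$ partition $A$ into finitely many relatively open, hence closed, sets. They therefore have disjoint readable open neighborhoods $O'\subseteq O$. Lemma 4.1(1), applied to these neighborhoods, gives a function $h_{k+1}$, which we write into the free component. Its cells lie in old cells. Every point now belongs to at least two of the sets $\{\operatorname{Im}h_j>0\}$, $0\le j\le k+1$.

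Put
$$B_j:=\Big\{x\in Q:x_{k+1}\notin\delta\Big(\mathbb Z+\frac j{k+2}\Big)\Big\},\qquad P_j:=\{\operatorname{Im}h_j>0\}\cap B_j .$$
Each point misses at most one $B_j$, so the sets $P_j$ cover $Q$. For $j=0,\dots,k+1$ in turn, replace $h_j$ according to Lemma 4.1(1) and update $P_j$. As the closed set, use $Q\setminus\bigcup_{j'\ne j}P_{j'}$. As the open sets, use the intersections of the cells of $h_j$ with the slabs that form $B_j$. All these sets are defined by current components, so they are readable. Each replacement preserves the fact that the $P_j$ cover $Q$. At the end, $x_{k+1}$ also oscillates by at most $\delta$ on every cell, and $(*_{k+1})$ holds.

*Step 2: Writing the outputs.* We treat the components $\mu=1,\dots,R$ in turn, preserving $(*_N)$. Choose a readable partition of unity $(\psi_O)$ subordinate to the current cells of $h_0,\dots,h_N$, and points $x_O\in O$. Then $\Phi:=\sum_O f_\mu(x_O)\psi_O$ is readable and within $\varepsilon/2$ of $f_\mu$.

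If component $\mu$ is not one of the $h_j$, replace it by $\Phi$ and put $\lambda_\mu:=\mathrm{id}$. If it is $h_j$, let $O_l$ be its cells. Choose distinct numbers $a_l$ with $|a_l-f_\mu|\le\varepsilon$ on $O_l$, and apply Lemma 4.1 with $A:=Q\setminus\bigcup_{j'\ne j}\{\operatorname{Im}h_{j'}>0\}$. Replacing $h_j$ by the resulting function $h$ preserves $(*_N)$. With the resulting homeomorphism $\lambda_\mu$, we have $|\lambda_\mu^{-1}(\operatorname{Re}h)-f_\mu|\le\varepsilon$.

Once all components have been treated, replace each component $g_\mu$ by $\lambda_\mu^{-1}(\operatorname{Re}g_\mu)$. ∎

Given $f:Q\to\mathbb C^m$, apply Propositions 4.2 and 3.6 to $(\operatorname{Re}f,\operatorname{Im}f,0,\dots,0)$ with $R=\max\{2n+2,2m\}$. This yields the following bound.

**Theorem 4.3.** *If $\varrho$ stores a comb, then $w_\varrho(n,m)\le\max\{2n+8,\,2m+6\}$.*

### 4.2 The case of the combs $\Gamma_{C_\eta}$

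**Theorem 4.4.** *Let $\eta\in[0,1]$, $\theta=2/(2-\eta)$, and $C=C_\eta$. If $\varrho$ stores $\Gamma_C$, then $w_\varrho(n,m)\le\theta m+18\sqrt{nm}+76n$.*

*Proof.* Let $f:Q\to\mathbb C^m$ be continuous. We approximate $f$ by an affine image of a continuous map $Q\to\Gamma_C^W$.

*Step 1: The last affine map.* Let $q\ge8$ and take $U$ from Proposition 3.1(a). Put $k:=\lceil\dim U/2\rceil\le\eta q/2+2<q$, and let $u_1,\dots,u_{2k}$ span $U$. The complex span $\mathcal K$ of the $k$ vectors $u_{2l-1}+\mathrm iu_{2l}$ satisfies $\operatorname{Re}\mathcal K=U$. Hence there is a linear map $J:U\to\mathbb R^q$ with $u+\mathrm iJu\in\mathcal K$ for all $u\in U$. Set
$$D:=\Big\lceil\frac{m+Nq}{q-k}\Big\rceil,\qquad W:=qD,\qquad S:=\{(P(1),\dots,P(W)):P\in\mathbb R[X],\ \deg P<Nq\}.$$
We divide vectors in $\mathbb C^W$ into blocks of length $q$, indexed by $\beta=1,\dots,D$. The complex subspace $\mathcal K^D+S+\mathrm iS$ has dimension at most $kD+Nq\le W-m$. So it lies in the kernel of a surjective $\mathbb C$-linear map $V:\mathbb C^W\to\mathbb C^m$. Let $V'$ be a right inverse of $V$.

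Fix a ball in the closure of $C^q+U$, and let every block of $x^0\in\mathbb R^W$ equal its center. For small $t>0$, all blocks of the real part of $h:=x^0+tV'f$ take values in this ball. Since $f=t^{-1}V(h-x^0)$, it suffices to approximate $Vh$.

*Step 2: Choosing teeth.* Let $\varepsilon>0$, and choose $\delta>0$ such that $h$ oscillates by at most $\varepsilon$ on cubes of side $2\delta$. Put $r:=\delta/(3D)$. Let $A_\beta$ be the closed set of points of $Q$ with some coordinate at distance at most $r$ from $\delta(\mathbb Z+\beta/D)$. One coordinate can meet this condition for at most one $\beta$. Thus each point lies in at most $N$ of the sets $A_\beta$.

Fix $\beta$. The grid $\delta(\mathbb Z+\beta/D)^N$ divides $\mathbb R^N$ into cubes. Enlarge them by $r$ in all coordinate directions to open cubes $O$, and choose a partition of unity $(\psi_O)$ on $Q$ subordinate to those that meet $Q$. Let $\Pi$ be the orthogonal projection onto $U$. Pick $c_O\in C^q$ with $|(I-\Pi)(c_O-\operatorname{Re}h_\beta)|\le2\varepsilon$ on $O\cap Q$, and set
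$$\xi_\beta:=\sum_O\psi_Oc_O,\qquad\tau_\beta:=\operatorname{Im}h_\beta+J\Pi(\xi_\beta-\operatorname{Re}h_\beta).$$
Then $\xi_\beta+\mathrm i\tau_\beta-h_\beta$ is everywhere within $2\varepsilon$ of $\mathcal K$. A point outside $A_\beta$ lies in only one cube $O$, so $\xi_\beta\in C^q$ there.

*Step 3: Changing teeth.* Every point has a neighborhood that meets at most $N$ of the sets $A_\beta$. On this neighborhood, Lagrange interpolation gives a continuous $S$-valued map that agrees with $\tau$ in the corresponding blocks. A partition of unity combines these maps into a continuous $\sigma:Q\to S$ with $\sigma_\beta=\tau_\beta$ on $A_\beta$ for every $\beta$.

Let $g:=\xi+\mathrm i(\tau-\sigma)$. Its block $g_\beta$ is real on $A_\beta$ and has real part in $C^q$ elsewhere. Thus $g$ maps into $\Gamma_C^W$. Since $V$ annihilates $\mathcal K^D$ and $\mathrm iS$,
$$|Vg-Vh|\le2\varepsilon\sqrt D\,\|V\|,$$
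and $D$, $V$ do not depend on $\varepsilon$.

*Step 4: Counting neurons.* Keep $x\in Q$ and append the entries of $g(x)$ one at a time, using Lemma 3.4 for their real and imaginary parts. This shows that $g$, and hence $f$, is $(W+N+2)$-realizable. We have $q-k\ge q/\theta-2\ge(q/\theta)(1-4/q)$, so $q/(q-k)\le\theta(1+8/q)$. Therefore
$$W+N+2\le\theta(m+2nq)\Big(1+\frac8q\Big)+q+2n+2\le\theta m+\frac{16m}q+5nq+36n .$$
The choice $q=8+\lfloor2\sqrt{m/n}\rfloor$ gives the claim. ∎

## 5 Necessity of the widths

**Proposition 5.1.** *Let $\eta\in[0,1]$ and $\theta=2/(2-\eta)$, and let $C$ have property (b) of Proposition 3.1. If $\varrho(\mathbb C)\subseteq\Gamma_C$, then $w_\varrho(n,m)\ge\theta m$.*

*Proof.* Let $W<\theta m$. Then $p:=2m-W>(1-\eta)W$. For $I\subseteq\{1,\dots,W\}$, let $\Pi_I$ set all coordinates outside $I$ to zero. Let $Y_I\subseteq\mathbb C^W$ be the real $W$-dimensional space of vectors whose entries are imaginary in $I$ and real outside $I$. Then
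$$\Gamma_C^W=\bigcup_I\big(Y_I+\Pi_I(C^W)\big).$$
The range of a network (1.1) lies in a translate of $V(\Gamma_C^W)$, where $V$ is the linear part of $V_L$. Project $\mathbb C^m$ orthogonally onto a real $p$-dimensional subspace perpendicular to $VY_I$. This takes $V(Y_I+\Pi_I(C^W))$ to a linear image of $C^W$. By (b) and Lemma 2.1, the range of the network is therefore $\gamma$-porous, with $\gamma$ independent of the network.

Choose a continuous $f$ that maps some finite set onto a $\gamma/2$-net of the unit ball of $\mathbb C^m$. On that finite set, every network of width $W$ has error at least $\gamma/2$. ∎

The next proof localizes the kernel argument of [3] and [6, Theorem 6.4].

**Proposition 5.2.** *If $\varrho=\chi$, or $\varrho=\varrho_C$ for a porous separated set $C$, then $w_\varrho(n,m)\ge2n$.*

*Proof.* We first find a porous set $P\subseteq\mathbb C$ such that, on every open disc missing $P$, the function $\varrho$ depends on only one real linear form. For $\chi$, take $P=\Gamma_{\{0\}}$: on each open quadrant, $\chi$ depends only on $|x|-|y|$.

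For $\varrho_C$, let $H:=\{x+\mathrm iy:|x|(1+|y|)=1\}$ and $P:=\Gamma_C\cup(C+H)$. On a disc missing $P$, both $y$ and $\operatorname{dist}(x,C)(1+|y|)-1$ have constant sign. If the latter is positive, then $\varrho_C$ depends only on $x$. If it is negative, then $\varrho_C(z)=c+\chi(z-c)$ for a fixed $c$, with $z-c$ in a fixed quadrant.

To see that $P$ is porous, let $C$ be $\gamma_0$-porous. Then $\Gamma_C$ is porous. So is $H$, because it consists of four monotone arcs, each contained in a rotated Lipschitz graph. A disc of radius $r<2/\gamma_0$ meets boundedly many of the sets $c+H$, so Lemma 2.1(1) applies to it. A disc of radius $r\ge2/\gamma_0$ contains one of radius $\gamma_0r$ that misses $C+\mathrm i\mathbb R$. The concentric disc of half that radius misses $C+H$, since $H\subseteq\{|x|\le1\}$.

Now let $P$ be $\gamma$-porous, and let $G$ be a network of width $W<2n$. By Lemma 2.1, the unit ball of $\mathbb C^n$ contains a ball of radius $\gamma^W$ on which all non-constant components of $V_0$ avoid $P$. On this ball, $G$ depends on at most $W$ real linear forms. Let $z$ be its center, $v$ a unit vector in the common kernel of the forms, and $t:=\gamma^W/2$. Then $G(z\pm tv)=G(z)$, whereas
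$$|z+tv|^2+|z-tv|^2-2|z|^2=2t^2 .$$
So $G$ has distance at least $t^2/2$ from $z\mapsto(|z|^2,0,\dots,0)$ on the unit ball. ∎

*Proof of Theorems 1.1 and 1.2.* For Theorem 1.1, put $\eta=2-2/\theta$ and $C=C_\eta$, and take $\varrho_C$ and $\tilde\varrho_C$. Lemma 3.3 and Theorems 4.3 and 4.4 give the upper bounds. Proposition 5.1 gives the lower bound $\theta m$ for both functions, and Proposition 5.2 gives $2n$ for $\varrho_C$.

For Theorem 1.2, use Theorem 4.3 and Propositions 5.1 and 5.2, noting that $C=\{0\}$ has property (b) with $\eta=1$. ∎

## 6 Restrictions for general activation functions

*Proof of Theorem 1.3.* **(1)** The range of a network of width $W$ lies in a complex affine subspace of dimension at most $W$. Hence $m\le w_\varrho(n,m)\le2n+2m+5$.

Let $z\mapsto az+b\bar z$ be a non-zero derivative of $\varrho$. If $ab=0$, the limit is $1$ by Theorem 2.3. Otherwise, that theorem lets us prepend an approximate identity layer to any network of width at least $2n$. So two such networks can be approximated by networks of equal depth and then run in parallel. Thus $m\mapsto\max\{w_\varrho(n,m),2n\}$ is subadditive, and the limit exists by Fekete's lemma.

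**(2)** Let the derivative $T(z)=az+b\bar z$ be invertible, so that $|a|\ne|b|$. By Theorem 2.3, we may assume $ab\ne0$. Difference quotients show that $T$ is a locally uniform limit of single neurons, and
$$T\big(\mathrm i\bar a\,T(z)\big)=\mathrm ia\,(|a|^2-|b|^2)\,z .$$
So $\mathrm{id}_{\mathbb C}$ is a limit of networks of width one and any prescribed even depth. Every $\phi\in C(\mathbb C;\mathbb C)$ is a limit of networks of width $9$, and their depths can be made even as in (1). Consequently,
$$(z,u)\mapsto\big(z,\ u+\phi(p^\top z)v\big),\qquad p\in\mathbb C^n,\ v\in\mathbb C^m,$$
is $(n+m+9)$-realizable on compact sets. By the Stone–Weierstrass theorem, the functions $\exp(\operatorname{Re}p^\top z)$ span a dense subspace. Composing maps of the above form proves the claim.

**(3)** The case $n=1$ is trivial. For $n\ge2$, it suffices to rule out widths with $n\le W<(3n-1)/2$. Let $G$ be such a network, with first-layer neurons $\varrho(a_j^\top z+b_j)$. Choose a unit vector $v$ with $a_j^\top v=0$ for $j<n$, and put
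$$E:=\{z:a_j^\top z=0\text{ for }n\le j\le W\},\qquad \Phi:E\to\mathbb C^{n-1},\quad\Phi(z):=\big(\varrho(a_j^\top z+b_j)\big)_{j<n}.$$
Then $\dim_{\mathbb R}E\ge2(2n-1-W)>n-1$. Each component of $\Phi$ is constant or is $\varrho$ composed with an affine surjection. By Rademacher's theorem, $\Phi$ has a derivative of rank at most $n-1$ almost everywhere.

We claim that the closed unit ball $B$ of $E$ contains points $z,z'$ with $|z-z'|\ge\frac12$ and $\Phi(z)=\Phi(z')$. If not, compactness gives $r>0$ such that $|\Phi(z)-\Phi(z')|<r$ implies $|z-z'|<\frac12$ on $B$. Cover $\Phi(B)$ by finitely many balls of radius $r$ with centers $\Phi(z_l)$, $z_l\in B$. Take a subordinate smooth partition of unity $(\psi_l)$ and put $\Psi:=\sum_l\psi_lz_l$. Then $|\Psi(\Phi(z))-z|\le\frac12$ on $B$. By Brouwer's fixed point theorem, $\Psi(\Phi(B))$ contains $\frac12B$. But $\Psi\circ\Phi$ is Lipschitz on $B$, and its Jacobian determinant vanishes almost everywhere. Its image is a null set by the area formula [5], a contradiction.

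For these points, all $W$ neurons of the first layer take the same values at $z+tv$ and $z'+tv$. Therefore
$$G(z+tv)=G(z'+tv)\qquad\text{for all }t\in\mathbb R. \tag{6.1}$$

In real coordinates on $\mathbb C^n$, let $f(x):=\mathrm e^{(N+1)|x|^2}+\sum_{k=1}^Nx_k\mathrm e^{k|x|^2}$. Suppose that $f(x+tv)=f(x'+tv)$ for $|t|\le1$ and some unit vector $v$. By analyticity, this holds for all real $t$. Taking logarithms shows that the affine function $t\mapsto|x+tv|^2-|x'+tv|^2$ tends to $0$ as $t\to\infty$, so it vanishes. Then $\sum_k(x_k-x_k')\mathrm e^{k|x+tv|^2}=0$ for all $t$, which forces $x=x'$.

By compactness, there is thus $\varepsilon>0$ such that $\max_{|t|\le1}|f(x+tv)-f(x'+tv)|\ge2\varepsilon$ whenever $|x|,|x'|\le1$, $|x-x'|\ge\frac12$, and $|v|=1$. By (6.1), $G$ has distance at least $\varepsilon$ from $(f,0,\dots,0)$ on the closed ball of radius $2$. ∎

**Remark 6.1.** We do not know whether the slope $3/2$ in Theorem 1.3(3) can be raised to $2$. Also, for $\theta<2$ the bounds of Theorem 1.1 do not match asymptotically when $m/n$ is a fixed number greater than $1$.

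## A Construction of the teeth

We begin with a porosity estimate that is uniform in the coefficients.

**Lemma A.1.** *Let $\Lambda\ge2$, $T_k:=\Lambda^{2^k}$, $r\ge0$, $s\ge1$, and $\kappa>0$. For $\beta=1,\dots,r$, let $1\le s_\beta\le s$ and $\alpha_\beta\in\mathbb R^{s_\beta}$, and let $F_\beta$ be a real function on a subset of $\mathbb N$ with*
$$\Big|F_\beta(v)-\sum_{t=0}^{s_\beta-1}\alpha_{\beta,t}T_{v+t}\Big|\le\kappa\|\alpha_\beta\|_\infty .$$
*Let $S$ be the set of all sums $\sum_\beta F_\beta(v_\beta)$ for which the intervals $[v_\beta,v_\beta+s_\beta)$ are pairwise disjoint. Then $S$ is $\gamma$-porous, where $\gamma$ depends only on $\Lambda,r,s,\kappa$.*

*Proof.* We use induction on $r$, starting from $S=\{0\}$ for $r=0$. Summands with $\alpha_\beta=0$ vanish, so we may assume that there are none. Below, "boundedly many" refers to a bound in terms of $\Lambda,r,s,\kappa$.

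Fix a shell $\{R\le|x|\le2R\}$ and a permitted tuple $(v_\beta)$ whose sum lies in it. There are at most $rs$ terms $\alpha_{\beta,t}T_{v_\beta+t}$, and their indices $v_\beta+t$ are distinct. Let $\mu>0$ be the largest modulus of a term. We distinguish three cases.

- Some $T_{v_\beta}$ is less than $4r\kappa$. This leaves boundedly many values for that $v_\beta$.
- Two terms $\alpha T_k$ and $\alpha'T_{k'}$ have modulus at least $\mu/(4rs)$. Then $(2^k-2^{k'})\log\Lambda$ is within $\log(4rs)$ of $\log|\alpha'/\alpha|$. The non-zero integer $2^k-2^{k'}$ determines $k$ and $k'$. So for each pair of coefficients there are boundedly many values of $k$.
- Neither of these holds. Then the other terms contribute at most $\mu/4$ in total. So do the errors, since $\kappa\|\alpha_\beta\|_\infty\le\kappa\mu/T_{v_\beta}\le\mu/(4r)$. Hence $\mu\in[2R/3,4R]$. For each coefficient, this leaves boundedly many values for the index of the largest term.

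We have found boundedly many pairs $(\beta,v)$ such that every permitted tuple with sum in the shell satisfies $v_\beta=v$ for one of them. The sums with $v_\beta=v$ lie in a translate of a set of the same kind with $r-1$ summands. The induction hypothesis and Lemma 2.1 complete the proof. ∎

*Proof of Proposition 3.1.* Let $(y_j)_{j\ge1}$ be a concatenation of all finite sequences of rationals in $[0,1]$. For every $q$, the windows $(y_{k+1},\dots,y_{k+q})$, $k\ge q$, are dense in $[0,1]^q$.

**The case $\eta=0$.** Put $C_0:=\{8^k+4^j+y_{k+j}:1\le j\le k\}$. This set is separated. The points with a given $k$ lie in $[8^k,2\cdot8^k]$, so a shell meets at most one such group. Each group is a translate of a set with at most one point in each shell. Applying Lemma 2.1(3) twice shows that $C_0$ is porous. Property (a) holds with $U=\mathbb R(1,\dots,1)$. Property (b) holds because $A(\mathbb R^q)$ is a proper subspace when $p>q$.

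**The case $\eta>0$.** Let $K:=\lceil1/\eta\rceil$ and $T_k:=(2K)^{2^k}$. For $j\in\mathbb N$, let $u(j):=\lceil\eta j\rceil$, and let $\ell_j\in\{1,\dots,K\}$ be congruent to $j$ modulo $K$. Define
$$c_j:=T_{u(j)+1}+\ell_jT_{u(j)}+y_j,\qquad C_\eta:=\{c_j:j\in\mathbb N\}.$$
Each value of $u$ is taken by at most $K$ consecutive indices, so $(u(j),\ell_j)$ determines $j$. Distinct points with equal $u$ differ by at least $T_1-1\ge3$. Moreover, $T_{u(j)+1}\le c_j\le2T_{u(j)+1}$. Hence $C_\eta$ is separated.

*Types and chains.* The *type* of a tuple $j_1<\dots<j_q$ consists of the numbers $\ell_{j_i}$ and $\min\{u(j_{i+1})-u(j_i),2\}$. There are at most $(3K)^q$ types. Cut the tuple into *chains* wherever $u$ jumps by at least $2$. Suppose that chain $\beta$ has length $q_\beta$ and that its $u$-values are $v_\beta,\dots,v_\beta+s_\beta-2$. Then its vector of points $c_j$ equals
$$B_\beta\,(T_{v_\beta},\dots,T_{v_\beta+s_\beta-1})^\top+(y_j)_{j\text{ in the chain}}. \tag{A.1}$$
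The $q_\beta\times s_\beta$ matrix $B_\beta$ depends only on the type. Each of its rows has exactly two non-zero entries, $\ell_j$ and $1$, in adjacent columns. The intervals $[v_\beta,v_\beta+s_\beta)$ are disjoint. For a given type, $v_\beta$ determines the indices in chain $\beta$.

We claim that
$$\operatorname{rank}B_\beta\ge\eta q_\beta. \tag{A.2}$$
If the $u$-values in the chain are distinct, the rows are independent and the rank is $q_\beta$. Otherwise, two rows have the same support and different $\ell_j$, so they span two adjacent coordinate vectors. Moving along the chain, we obtain all coordinate vectors, and the rank is $s_\beta$. Since $q_\beta\le\lceil(s_\beta-1)/\eta\rceil\le s_\beta/\eta$, the claim follows.

*Property (a).* A tuple $(k+1,\dots,k+q)$ forms a single chain, whose matrix has $u(k+q)-u(k+1)+2\le\eta q+3$ columns. A finite union of nowhere dense sets is nowhere dense. So for some type, the closure of the corresponding windows of $(y_j)$ contains a ball. Let $U$ be the range of the matrix of this type. By (A.1), these windows lie in $C_\eta^q+U$.

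*Property (b).* By merging and permuting columns of $A$, we write $A(C_\eta^q)$ as a union of at most $q^q$ linear images of sets of increasing tuples of length at most $q$. The hypothesis on $p$ persists when $q$ decreases. By Lemma 2.1(1), it thus suffices to treat the vectors $x=(c_{j_1},\dots,c_{j_q})$ of one fixed type.

By (A.2), the subspace $\bigoplus_\beta\operatorname{range}B_\beta$ of $\mathbb R^q$ has codimension at most $(1-\eta)q<p$. So there is a unit vector $\xi\in\mathbb R^p$ such that $a:=A^\top\xi$ belongs to this subspace. Let $a_\beta$ be the blocks of $a$, and put $\alpha_\beta:=B_\beta^\top a_\beta$. Since $B_\beta^\top$ is injective on the range of $B_\beta$, we have $\|a_\beta\|_1\le\kappa\|\alpha_\beta\|_\infty$, with $\kappa$ depending only on the type.

By (A.1), the numbers $\xi^\top Ax=a^\top x$ therefore lie in a set $S$ as in Lemma A.1, with $r\le q$ and $s=q+1$. By Lemma 2.1(2), the vectors $Ax$ form a porous set, with a constant independent of $A$ and $p$. This proves (b). Its special case $p=q=1$ shows that $C_\eta$ is porous. ∎
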